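# Unimodal Ordinal Distributions from a Stochastic Binary Search with $\log_2 m+O(1)$ Expected Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Binary Ordinal Search (BOS) model of Biernacki and Jacques describes an ordinal response as the output of an unreliable search among $m$ categories. Binary search was selected because it minimizes the number of comparisons. Yet the model uses uniform break points, which need about $1.386\log_2 m$ comparisons, and the optimal midpoints destroy the decrease of the probabilities around the mode. We determine, up to an additive constant, how few comparisons are compatible with this decrease. We construct a search whose distribution is strictly decreasing around the mode for every $m$, every position and every precision in $(0,1)$, and which makes at most $\log_2 m+O(1)$ comparisons in expectation. This matches the information bound. Two lower bounds show that both randomness and memory are needed. A deterministic search with the decrease property has an average cost of at least $(m-1)/8$. A break point rule that depends only on the length of the current interval, and has the property for all $m$, has an average cost of at least $1.002\log_2 m-O(1)$.

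**Keywords.** Ordinal data, binary search algorithm, unimodality, random search trees, lower bounds.

## 1 Introduction

Model-based clustering of ordinal data requires a parsimonious distribution for each cluster. To be read as one homogeneous group, this distribution should have a single mode and decrease on both sides of it. Biernacki and Jacques [2] obtain such a distribution from a generating mechanism. A respondent looks for a category $\mu$ by successive comparisons, each of which is reliable with probability $\pi$. The resulting BOS model has since been extended to co-clustering [7] and implemented in software [12].

The mechanism in [2] rests on an optimality argument: every comparison is an occasion for error, so there should be as few as possible. However, the break point is then drawn uniformly in the current interval. An error-free search for a uniform target thus costs $2\ln m+O(1)$ comparisons [8, Section 6.2.2], asymptotically 39% more than bisection. Bisection cannot simply be substituted, because it produces a second mode already for $m=4$ (Section 3.2). This raises the question of how much of the excess is the price of unimodality.

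Three lines of earlier work are related to this question.

1. The closest is [2] itself, where the decrease around the mode is verified by symbolic computation for $m\le8$ and conjectured for all $m$. Only uniform break points are analyzed there.
2. Noisy binary search [3, 5, 6, 11] seeks to recover the target with few unreliable queries. Its algorithms may repeat or revise a comparison, and the shape of the error distribution is unconstrained. Here every decision is final, and that shape is the constraint.
3. The errors of an uncorrected algorithm are studied for Quicksort in [1], and a fixed search tree is used to encode ordinal responses in [4].

To our knowledge, the cost of unimodality has not been studied, and BOS was the cheapest search even conjectured to have this property.

In this work we show that the price is only an additive constant. Our search starts with uniform break points and occasionally switches to exact bisection, with a probability that varies smoothly with the last two break points. Changing algorithm during a recursion is a familiar device [10]. The difficulty here is to do so while preserving the shape for all $\mu$ and $\pi$ simultaneously. We also show that changing the law of the break point, as a function of the interval length alone, cannot reach even the optimal leading term.

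Section 2 presents the search and its properties. Section 3 gives the lower bounds and compares the possible designs, and Section 4 concludes. All proofs are in Appendices A and B.

## 2 Search design

### 2.1 Ordinal data as the outcome of a general stochastic search

A *search* on $\{1,\dots,m\}$ is a random binary search tree whose law depends on neither $\mu$ nor $\pi$. Its nodes are intervals, and its root is $\{1,\dots,m\}$. Each node $J$ has a break point $y\in J$, which divides it into a left part $J^-$, the singleton $\{y\}$ and a right part $J^+$. The nonempty sets among $J^-$ and $J^+$ are the children of $J$.

Write $\varepsilon=1-\pi$. A run starts at the root. At a node $J$ with $|J|\ge2$, it makes one comparison, whose accuracy is drawn independently of the tree and of the past. As in [2], the comparison is:

- **perfect**, with probability $\pi$: the nonempty part closest to $\mu$ is retained;
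- **blind**, with probability $\varepsilon$: a part is retained with probability proportional to its size.

The run stops when it holds a singleton $\{x\}$. We denote by $\mathrm p(x;\mu,\pi)$ the law of $x$ and by $N$ the number of comparisons. The *cost* of the search is the classical average
$$\mathcal C=\frac1m\sum_{\mu=1}^m\mathbb E_{\mu,\pi=1}[N].$$

A search is *monotone* if, for every $\mu$ and every $0<\pi<1$, the function $x\mapsto\mathrm p(x;\mu,\pi)$ is nondecreasing on $\{1,\dots,\mu\}$ and nonincreasing on $\{\mu,\dots,m\}$. It is *strictly monotone* if all these inequalities are strict.

### 2.2 The switching search

Fix a $C^2$ function $\varphi:\mathbb R\to[0,1]$ which vanishes outside $[1/100,1/50]$ and is not identically zero. Fix also $0\le\delta\le1/100$. There are two kinds of nodes, and the root is of the first kind.

- **Uniform nodes.** The break point is uniform in the node. The children are uniform nodes, unless a switch occurs.
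- **Bisecting nodes.** In a node of size $n$, the break point has rank $\lceil n/2\rceil$. All descendants are bisecting nodes.

**Switch.** Let $J$ be a uniform node of size $n$. The left child $I$ of its right child, when it exists, is called the *designated grandchild* of $J$. If $J$ has $a$ categories below $I$ and $b$ categories above $I$, then $I$ is made a bisecting node with probability
$$\chi(J,I)=\delta\,\varphi(a/n)\,\varphi(b/n).\tag{1}$$

The value $\delta=0$ gives the BOS model.

### 2.3 Properties of the switching search

**Theorem 1.** *There are constants $\delta_0>0$ and $C$, depending only on $\varphi$, such that the following holds for all $0\le\delta\le\delta_0$ and all $m\ge2$.*

1. **Mode.** *The switching search is strictly monotone.*
2. **Precision and identifiability.** *Its distribution is uniform for $\pi=0$ and is a Dirac in $\mu$ for $\pi=1$. The probability $\mathrm p(\mu;\mu,\pi)$ is strictly increasing in $\pi$. The parameters $(\mu,\pi)$ are identifiable for $\pi>0$.*
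3. **Comparisons.** *If $\delta>0$, then for every $\mu$ and every $\pi\in[0,1]$,*
$$\mathbb E_{\mu,\pi}[N]\le\log_2m+C/\delta.$$

For a fixed $\delta>0$ and a uniform target, all but a bounded expected number of comparisons are exact bisections. The search is therefore far from BOS when $m$ is large, and part 1 does not follow by continuity in $\delta$.

The proof is local instead. When $\mu=1$, we find two inequalities that pass from one interval length to the next with a margin of order $\pi\varepsilon$ away from the ends of the scale. A smooth switch uses only $O(\delta\pi\varepsilon)$ of this margin. For a general $\mu$, we expand the distribution in laws of the case $\mu=1$. The irregular terms created by bisection are then absorbed by the contribution of runs that reach a neighborhood of $\mu$ without switching.

## 3 Limits of simpler designs

### 3.1 Lower bounds

A *memoryless rule* is a sequence $(\nu_n)_{n\ge1}$, where $\nu_n$ is a law on $\{1,\dots,n\}$. In every node of size $n$, the rank of the break point is drawn independently from $\nu_n$. BOS, bisection and the median of a random sample of categories are examples.

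**Theorem 2.**

1. *Every search satisfies $\mathcal C\ge\log_2m-2$.*
2. *A monotone search that selects one of $M$ trees with equal probabilities satisfies $\mathcal C\ge(m-1)/(8M)$.*
3. *If a memoryless rule gives a monotone search for every $m$, then $\mathcal C\ge1.002\log_2m-C_0$, where $C_0$ is an absolute constant.*

Part 1 is the classical counting bound [8]. Together with Theorem 1, it shows that the least cost of a monotone search is $\log_2m+O(1)$. Parts 2 and 3 use monotonicity only for $\pi$ close to 1.

### 3.2 Comparison of the designs

The obstruction can be seen for $m=4$, $\mu=1$ and $\pi=1/2$. BOS and bisection give, respectively,
$$\tfrac1{2304}(1373,\,426,\,295,\,210)\qquad\text{and}\qquad\tfrac1{16}(10,\,2,\,3,\,1).$$
After a wrong move past a break point, the perfect comparisons drive the run back against that break point. Mass accumulates there, and only a sufficiently dispersed break point can hide the resulting peak. A memoryless rule must pay for this dispersion at every step, because every interval length is also the initial length of some scale. The switching search pays only a bounded amount in total.

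| Monotone searches | Lower bound on $\mathcal C$ | Cost achieved |
|---|---|---|
| deterministic | $(m-1)/8$ | not considered |
| memoryless | $1.002\log_2m-O(1)$ | $2\ln m+O(1)\approx1.386\log_2m$ (BOS) |
| unrestricted | $\log_2m-2$ | $\log_2m+O(1)$ (switching) |

Table 1: Cost of the decrease around the mode. BOS is monotone by Theorem 1 with $\delta=0$.

## 4 Concluding remarks

The optimality principle behind BOS can be met, up to an additive constant, while keeping the decrease around the mode, the range from uniformity to a Dirac, and identifiability. This is impossible with a deterministic or memoryless rule.

The result concerns long scales. We have not optimized the constants, and the proof gives a very small $\delta_0$. For $m\le50$, the switching search coincides with BOS. We make no claim of a better fit to data. Nor do we treat the growth in $\pi$ of $\mathrm p(\mu;\mu,\pi)-\mathrm p(x;\mu,\pi)$, which is the remaining property listed in [2].

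Two questions remain open. The first is the best leading constant for memoryless rules. The second is whether a monotone search can make $\log_2m+O(1)$ comparisons on every run.

## APPENDIX A. Properties of the switching search: statements and proofs

The letters $c,C$ denote positive constants that depend only on $\varphi$ and may change from line to line. Through Proposition A.5 we assume $0<\pi<1$.

**Two orientations.** We prove the decrease to the right of $\mu$, both for the switching search (type I) and for its mirror image (type II). This gives the decrease on both sides. In type II, the designated grandchild is the right child of the left child. In both types, a child of a bisecting node has at most half the size of its parent.

**Left-driven laws.** A run on an interval $I$ is *left-driven* if $\mu\le\min I$. Its law is the same for all such $\mu$. Let $f_n$ and $g_n$ be the left-driven laws on $\{1,\dots,n\}$ of the switching search and of bisection. Their translates to an interval $I$, extended by zero, are $f_I$ and $g_I$.

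A part of relative size $s$ that is closest to $\mu$ is retained with probability
$$\rho(s)=\pi+\varepsilon s\ \ge\ s^{\varepsilon}\ \ge\ s.\tag{2}$$

**Recursive description.** A switching tree on $J$ can be generated in three steps. Draw a uniform break point. Attach independent switching trees to the children. Finally, with probability $\chi(J,I)$, replace the subtree at the designated grandchild $I$ by bisection.

Before this replacement, the subtree at $I$ is itself a switching tree. Indeed, the designated grandchild of the parent of $I$ lies under the sibling of $I$.

**Smooth weights.** Write $I\Subset J$ if $I\subset J$ and $J$ has categories on both sides of $I$. With $n,a,b$ as in (1), put $\lambda=|I|/n$. Put $\kappa=1-a/n$ in type I and $\kappa=1-b/n$ in type II, so that the intermediate node has size $\kappa n$.

A given $I\Subset J$ is the designated grandchild of the uniform node $J$ with probability $1/(\kappa n^2)$. A left-driven run then passes from $J$ to $I$ with probability $\varepsilon\sigma$, where
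$$\sigma=\kappa\,\rho(\lambda/\kappa)\ \text{ in type I},\qquad\sigma=\rho(\kappa)\,\lambda/\kappa\ \text{ in type II}.$$
In both cases $\sigma\ge\lambda$.

A *smooth weight* is an expression $\delta n^{-2}\Phi(a/n,b/n)$, where $\Phi\ge0$ vanishes outside $[1/100,1/50]^2$ and has $C^2$ norm at most $C$, uniformly in $\pi$. The product of $\chi(J,I)/(\kappa n^2)$ with any of $\sigma$, $\rho(\kappa)$, $\rho(\lambda/\kappa)$ or $\rho(\kappa)\rho(\lambda/\kappa)$ is a smooth weight.

Finally, for $i,j\ge0$, define
$$q(i,j)=n\,f_n(i+1),\qquad n=i+j+1.$$
Thus $i$ and $j$ count the categories below and above the output.

**Proposition A.1** (Distance between the two laws.) *If $H$ is $L$-Lipschitz on $\{1,\dots,\ell\}$, then*
$$\Big|\sum_{u=1}^{\ell}H(u)\big(g_\ell(u)-f_\ell(u)\big)\Big|\le6\pi\ell L.$$

**Proof** For either search, consider an entirely blind run. Its output is uniform. Let $n_k$ be the size of its node after $k$ comparisons, with $n_k=0$ once it has stopped. At a uniform node of size $n$, the expected next size is at most
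$$n^{-2}\sum_{y=1}^n\big((y-1)^2+(n-y)^2\big)\le2n/3.$$
At a bisecting node it is at most $n/2$. Hence $\sum_k\mathbb E n_k\le3\ell$.

Let the left-driven run follow the blind run until its first perfect comparison. This is comparison $k+1$ with probability at most $\pi$, conditionally on the blind run, and the two outputs then differ by at most $n_k$. Their expected distance is therefore at most $3\pi\ell$. The triangle inequality concludes. ∎

**Proposition A.2** (Mass away from the ends.) *With $n=i+j+1$,*
$$q(i,j)\ge\frac{\varepsilon\,(\min(i,j)+1)^2}{16n^2}.$$

**Proof** Let $k=\min(i,j)$. A first break point at $i+1$, followed by a blind stop, gives $q(i,j)\ge\varepsilon/n$. This settles the case $k=0$.

Suppose $k\ge1$. For each $\ell\le k$, all $\ell$ intervals $I$ of size $\ell$ containing $i+1$ satisfy $I\Subset\{1,\dots,n\}$. The run reaches each of them, as an unswitched designated grandchild of the root, with probability at least $\varepsilon\ell/(2n^3)$. The sum of $f_I(i+1)$ over these $\ell$ intervals is 1. Hence
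$$q(i,j)\ge\frac{\varepsilon}{2n^2}\sum_{\ell\le k}\ell\ge\frac{\varepsilon k^2}{4n^2},$$
and $k\ge(k+1)/2$ concludes. ∎

**Proposition A.3** (Decrease when $\mu=1$.) *If $\delta$ is below a positive constant depending only on $\varphi$, then for all $i,j\ge0$,*
$$q(i+1,j)<q(i,j)<q(i,j+1).\tag{3}$$
*In particular, every $f_n$ is strictly decreasing.*

**Proof** Conditioning on the first break point in the recursive description gives
$$n\,q(i,j)=\sum_{j'<j}\Big(\varepsilon+\frac{\pi n}{i+j'+1}\Big)q(i,j')+\varepsilon\sum_{i'<i}q(i',j)+\varepsilon+\pi n\,\mathbb I(i=0)+D(i,j).\tag{4}$$
The first sum comes from break points above the output, and the second from break points below it. The next two terms come from a break point equal to the output. This conditioning is standard for random search trees [8], and it has been used to compute BOS probabilities [9].

The last term is the effect of the replacement. If $\Phi$ corresponds to the smooth weight $\chi\sigma/(\kappa n^2)$, then
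$$D(i,j)=\delta\varepsilon\sum_{\ell\ge1}\sum_{u=1}^{\ell}\Phi\Big(\frac{i+1-u}{n},\frac{j-\ell+u}{n}\Big)\big(g_\ell(u)-f_\ell(u)\big).$$
Only the lengths $\ell\le n$ contribute.

Regard the factor $\Phi(\cdot,\cdot)$ as a function of real variables $i,j,u$, with $n=i+j+1$. Its mixed derivatives in $(i,u)$ and in $(j,u)$ are bounded by $C/n^2$. Its increment when $i$ or $j$ grows by one is therefore $C/n^2$-Lipschitz in $u$. Applying Proposition A.1 and summing over $\ell\le n+1$, we obtain
$$D_1:=|D(i+1,j)-D(i,j)|\le C\delta\pi\varepsilon,\qquad D_2:=|D(i,j+1)-D(i,j)|\le C\delta\pi\varepsilon.\tag{5}$$
Moreover, by the support of $\Phi$, we have $D_1=D_2=0$ unless
$$\min(i,j)+1\ge n/100.\tag{6}$$

We now prove (3) by induction on $n$. For $n=1$, the argument uses no induction hypothesis.

Write (4) at $(i+1,j)$. For $j'<j$, use $q(i+1,j')\le q(i,j')$ and $\frac{n+1}{i+j'+2}\le\frac n{i+j'+1}$. The second sum gains the term $\varepsilon q(i,j)$, and the indicator is zero. Comparison with (4) at $(i,j)$ gives
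$$(n+1)\big(q(i,j)-q(i+1,j)\big)\ge\pi q(i,j)-D_1.\tag{7}$$

Next write (4) at $(i,j+1)$, and use $q(i',j+1)\ge q(i',j)$ for $i'<i$. In the first sum, the coefficient of each $q(i,j')$ with $j'<j$ grows by $\pi/(i+j'+1)\ge\pi/n$. The new term $j'=j$ equals $(1+\pi/n)q(i,j)$. Therefore
$$(n+1)\big(q(i,j+1)-q(i,j)\big)\ge\frac\pi n\sum_{j'\le j}q(i,j')-D_2.\tag{8}$$

If (6) fails, both right-hand sides are positive. If (6) holds, Proposition A.2 gives $q(i,j')\ge c\varepsilon$ whenever $(j+1)/2\le j'+1\le j+1$. There are at least $n/200$ such values of $j'$, including $j$. By (5), both right-hand sides are then at least $(c-C\delta)\pi\varepsilon$, which is positive for small $\delta$. This proves (3).

Finally, $q(i,j)>q(i,j-1)>q(i+1,j-1)$ for $j\ge1$, so $f_n$ is strictly decreasing. ∎

For a node $K$ of a tree, let $r(K)$ be the product of the factors $\rho(|\text{child}|/|\text{parent}|)$ along the path from the root to $K$. The root has $r=1$.

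**Proposition A.4** (Expansion in left-driven laws.) *Fix a tree $T$ and a category $\mu$ of its root. Let $\mathrm p_T$ be its output law with target $\mu$, and let $h_K$ be the left-driven law of its subtree at $K$, with $h_\emptyset=0$. For $x\ge\mu$,*
$$\mathrm p_T(x)\ge h_{\rm root}(x)+\pi\sum_{K:\ y(K)<\mu}r(K)\,h_{K^+}(x),\tag{9}$$
*where $y(K)$ is the break point of $K$. Equality holds if $x>\mu$.*

**Proof** We use induction on the size of the root $J$, the singleton case being clear. Let $y$ be its break point and $s^\pm=|J^\pm|/|J|$.

- If $y<\mu$, then $\mathrm p_T(x)$ is $\rho(s^+)$ times the corresponding probability in the right subtree. Apply the induction hypothesis there. Its first term becomes $\rho(s^+)h_{J^+}(x)=h_J(x)+\pi h_{J^+}(x)$, which supplies the term $K=J$. Nodes inside $J^-$ contribute zero at $x$.
- If $y>\mu$ and $x<y$, both sides are $\rho(s^-)$ times their counterparts in the left subtree. If $y>\mu$ and $x\ge y$, the sum vanishes and $\mathrm p_T(x)=h_J(x)$.
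- If $y=\mu$, the sum vanishes. We have $\mathrm p_T(x)=h_J(x)$ for $x>\mu$, while $\mathrm p_T(\mu)=\pi+\varepsilon/|J|\ge h_J(\mu)$. ∎

**Proposition A.5** (Decrease around $\mu$.) *If $\delta$ is below a positive constant depending only on $\varphi$, then $\mathrm p(x;\mu,\pi)>\mathrm p(x+1;\mu,\pi)$ for all $\mu\le x<m$.*

**Proof** Fix $\mu\le x<m$. Put $t=x+1-\mu$, and write $\nabla h=h(x)-h(x+1)$. Let $S$ be the expectation of the sum in (9) over the switching tree. By Proposition A.4,
$$\nabla\mathrm p\ge\nabla f_m+\pi\nabla S.$$
Since $\nabla f_m>0$, it suffices to prove $\nabla S\ge0$.

**Step 1 (decomposition).** For an interval $J$, let $V(J)=\mathbb E[r(J)\,\mathbb I(J\text{ is a uniform node})]$. Whatever the ancestors, a child of a uniform node is uniform with probability at least $1-\delta$. Thus
$$V(K)\ge(1-\delta)\sum_J\frac{V(J)}{|J|}\,\rho\Big(\frac{|K|}{|J|}\Big),\tag{10}$$
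where $J$ ranges over the intervals of which $K$ is a proper initial or final segment.

The right subtree of a uniform node is a switching tree, except for at most one replacement decided outside that subtree.

- In type I, the node itself may replace the left child of its right child.
- In type II, the parent of the node may replace the whole right subtree, if the node is a left child.

Attribute each such replacement, and each bisecting node, to the uniform node $J$ that decided the switch. This gives
$$S=\sum_{I:\ \min I\le\mu}\big(A(I)-B(I)\big)f_I+\sum_JV(J)F_J,\tag{11}$$
where
$$A(I)=\sum_{J:\ I\text{ proper final segment of }J}\frac{V(J)}{|J|},\qquad B(I)=\sum_{J\Supset I}V(J)\,u(J,I),$$
$$F_J=\sum_{I\Subset J}\Big[u(J,I)\,\mathbb I(\min I\le\mu)\,g_I+v(J,I)\sum_Rr_R\,\mathbb I(\min R\le\mu)\,g_R\Big].$$
In the last sum, $R$ ranges over the right children in the bisection tree on $I$, and $r_R$ is the value of $r$ at the parent of $R$, computed within that tree. With $n=|J|$, the weights are
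$$u=\frac{\chi}{\kappa n^2}\times\begin{cases}\rho(\lambda/\kappa)&\text{in type I},\\ \rho(\kappa)&\text{in type II},\end{cases}\qquad v=\frac{\chi}{\kappa n^2}\,\rho(\kappa)\rho(\lambda/\kappa).$$
Both are smooth weights.

**Step 2 (the available margin).** Let
$$\Lambda=\sum_{I:\ \min I\le\mu}A(I)\,\nabla f_I.$$
Every term is nonnegative by Proposition A.3. For $J\Supset I$, apply (10) to $K=\{\min J,\dots,\max I\}$, which has $I$ as a proper final segment. Using $\rho(s)\ge s$, we get
$$A(I)\ge\frac12\sum_{J\Supset I}\frac{V(J)}{|J|^2}.\tag{12}$$
Hence $B(I)\le C\delta A(I)$, and
$$\sum_{I:\ \min I\le\mu}B(I)\,\nabla f_I\le C\delta\Lambda.\tag{13}$$

Call $J$ *central* if it has at least $|J|/300$ categories below $\mu$ and at least $|J|/300$ categories above $x$. We claim that
$$\Lambda\ge c\,\varepsilon\sum_{J\text{ central}}\frac{V(J)}{|J|^2}.\tag{14}$$
Let $J$ be central, of size $n$, with $k_1$ categories below $\mu$ and $k_2$ above $x$. Consider $I=\{x-i,\dots,x+j\}$, with $\min J<x-i\le\mu$ and $0\le j<k_2$. With the convention $q(\cdot,-1)=0$, the two inequalities (3) give
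$$\nabla f_I=\frac{q(i,j)-q(i+1,j-1)}{|I|}\ge\frac{q(i,j)-q(i,j-1)}n.$$
The sum of the right-hand side over $j$ is $q(i,k_2-1)/n$. At least half of the $k_1$ values of $i$ satisfy $i+1\ge k_1/2$. For these, $q(i,k_2-1)\ge c\varepsilon$ by Proposition A.2. The sum of $\nabla f_I$ over the intervals considered is thus at least $c\varepsilon$, and (14) follows from (12).

**Step 3 (the loss due to bisection).** Fix $J$ of size $n$. If $F_J(x+1)=0$, then $\nabla F_J\ge0$. Otherwise some $I$ with $\chi(J,I)>0$ contains both $\mu$ and $x+1$. In that case $J$ is central and $n>t$, which we now assume.

Match each term of $F_J(x+1)$ with the term of $F_J(x)$ obtained by translating $I$ and its bisection tree one category to the left. The factors $g$ and $r_R$ are unchanged, and the indicator cannot decrease. The smooth weights change by at most $C\delta n^{-3}$. This remains true if the translate reaches the end of $J$, where its weight is zero.

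The condition $\min R\le\mu$ says that the rank of $x+1$ in $R$ exceeds $t$. Summing over the translates of each length therefore gives
$$-\nabla F_J\le C\delta n^{-3}\sum_{\ell\le n}Z_\ell,\qquad Z_\ell=\sum_Rr_R\sum_{z>t}g_{|R|}(z).$$
Here $R$ ranges over the right children in the bisection tree of size $\ell$, and also over its root, which receives the weight $r_R=1$.

Put $d=\log_2(n/t)>0$. A right child whose parent has depth $k$ has size at most $n2^{-k-1}$, so it contributes only if $k+1<d$. The weights for a given $k$ total at most $2^k\rho(1/2)^k=(1+\pi)^k$. Moreover, if the first $\lceil d\rceil$ comparisons of a left-driven bisection on $R$ are perfect, its output has rank at most $t$. Each inner sum is thus at most $\varepsilon(d+1)$. Since $\log_2(1+\pi)\le\pi/\ln2<\pi+0.45$,
$$Z_\ell\le\varepsilon(d+1)^2(1+\pi)^d\le C\varepsilon\,(n/t)^{\pi+1/2}.$$
Consequently,
$$-\sum_JV(J)\nabla F_J\le C\delta\varepsilon\sum_{J\text{ central}}W(J),\qquad W(J):=\frac{V(J)}{|J|^2}\Big(\frac{|J|}t\Big)^{\pi+1/2}.\tag{15}$$

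**Step 4 (small intervals dominate).** Let $U=\{\mu-t,\dots,x+t\}$, which has $3t$ elements. Call $J$ *large* if $|J|\ge300t$, and *small* otherwise. A large central interval contains $U$, and a small interval containing $U$ is central.

Let $J\supset U$ be large, of size $n$. Through (10) and (2), a child $K$ of relative size $s$ receives from $J$ a contribution to $W(K)$ of at least
$$\frac{1-\delta}n\,\rho(s)\,s^{\pi-3/2}\,W(J)\ge\frac{1-\delta}n\,s^{-1/2}\,W(J).$$
At least $0.99n$ break points lie outside $U$, and each gives a child containing $U$. At least $0.49n$ of them give $s\le3/4$, hence $s^{-1/2}>1.15$. Since $0.99\,(0.99+0.49\times0.15)>1.05$, summation gives
$$\sum_{K\supset U}W(K)\ge1.05\sum_{J\supset U,\ J\text{ large}}W(J).$$
Among the intervals containing $U$, the large ones thus weigh at most 20 times as much as the small ones. It follows that
$$\sum_{J\text{ central}}W(J)\le21\sum_{J\text{ small and central}}W(J)\le C\sum_{J\text{ central}}\frac{V(J)}{|J|^2}.$$

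By (14), the right-hand side of (15) is therefore at most $C\delta\Lambda$. Together with (11) and (13), this gives $\nabla S\ge(1-C\delta)\Lambda\ge0$ for small $\delta$. ∎

Applied to both types, Proposition A.5 proves part 1 of Theorem 1 and determines $\delta_0$.

**Proposition A.6** (Precision and identifiability.) *Part 2 of Theorem 1 holds.*

**Proof** Fix the tree. For $\pi=0$, the size ratios along the run leading to any category multiply to $1/m$. For any $\pi$, the probability of the output $\mu$ is a nonempty product of factors $\rho(s)$ with $0<s<1$. It is strictly increasing in $\pi$ and equals 1 at $\pi=1$. These properties survive averaging over the tree.

For $\pi>0$, the distribution thus determines $\mu$ as its unique mode. The probability of that mode then determines $\pi$. ∎

**Proposition A.7** (Number of comparisons.) *If $\delta>0$, then $\mathbb E_{\mu,\pi}[N]\le\log_2m+C/\delta$ for all $\mu$ and all $\pi\in[0,1]$.*

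**Proof** Let $J_k$ be the part retained after $k$ comparisons, and let $\tau$ be the number of comparisons made at uniform nodes. Bisection on $\ell$ categories makes at most $\log_2\ell$ comparisons. Hence
$$N\le\tau+\log_2|J_\tau|=\log_2m+\sum_{k<\tau}\Big(1-\log_2\frac{|J_k|}{|J_{k+1}|}\Big).\tag{16}$$
Each summand is at most 1. Let $n_0$ be a large constant. We classify the steps $k<\tau$ according to the current node, of size $n=|J_k|$.

- **First case: $n<n_0$.** There are at most $n_0$ such steps.

- **Second case: $n\ge n_0$, $\pi\ge0.8$, and the category of $J_k$ closest to $\mu$ is among its first or last $n/50$.** By symmetry, take it among the first. A perfect comparison at a rank $y>n/50$ retains $y-1$ categories. The conditional mean of the logarithm in (16) is thus at least $\frac{0.8}n\sum_{y>n/50}\log_2(n/y)$. This tends to $0.8\int_{0.02}^1\log_2(1/s)\,ds>1.03$. For $n_0$ large, the summand has a nonpositive conditional mean.

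- **Third case: all other steps.** Here either $\pi<0.8$, or $\mu$ belongs to every $I$ with $\chi(J_k,I)>0$. Such an $I$ has $\lambda\ge0.96$. If it is the designated grandchild, the run passes to it with probability at least $\varepsilon^2\lambda$ in the first situation, and at least $\lambda$ in the second. By (1), the conditional probability of entering a grandchild switched by $J_k$ is at least $c\,\delta n^{-2}\big(\sum_a\varphi(a/n)\big)^2\ge c\delta$, for $n_0$ large. A run switches at most once, so the expected number of these steps is at most $1/(c\delta)$.

Taking expectations in (16) concludes. ∎

## APPENDIX B. Lower bounds: statements and proofs

**Proposition B.1** (Counting bound.) *Every search has $\mathcal C\ge\log_2m-2$.*

**Proof** The error-free run for $\mu$ makes at least as many comparisons as the depth of the node with break point $\mu$. At most $2^k$ nodes have depth $k$. With $d=\lfloor\log_2m\rfloor$,
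$$m\,\mathcal C\ge\sum_{i=1}^m\lfloor\log_2i\rfloor=(m+1)d-2^{d+1}+2\ge m(\log_2m-2).$$
The last step uses $\theta+2^{1-\theta}\le2$ for $\theta=\log_2m-d\in[0,1)$. ∎

For $x\ne\mu$, let $w_\mu(x)=\lim_{\varepsilon\to0}\mathrm p(x;\mu,1-\varepsilon)/\varepsilon$. Only runs with exactly one blind comparison contribute to this limit. After a wrong move, such a run ends at the retained category closest to $\mu$. Thus $w_\mu$ is the expected sum, over the comparisons of the error-free run, of the following contributions. At a node $J$ with break point $y$:

- the category $y$ receives $1/|J|$, if $y\ne\mu$;
- the category $y+1$ receives $|J^+|/|J|$, if $y\ge\mu$;
- the category $y-1$ receives $|J^-|/|J|$, if $y\le\mu$.

For a monotone search, $w_\mu$ is nonincreasing as one moves away from $\mu$ on either side.

**Proposition B.2** (Few trees.) *A monotone search that is uniform on $M$ trees has $\mathcal C\ge(m-1)/(8M)$.*

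**Proof** Let $y_0$ be the first break point of one of the trees. For $\mu\ne y_0$, we have $w_\mu(y_0)>0$. By monotonicity, $w_\mu$ is positive on at least $|\mu-y_0|$ categories on that side of $\mu$. Each comparison contributes to at most two of them. The $M$ error-free runs for $\mu$ therefore total at least $|\mu-y_0|/2$ comparisons. The average of $|\mu-y_0|$ over $\mu$ is at least $(m-1)/4$, which concludes. ∎

**Proposition B.3** (Dispersion of the first break point.) *There is an absolute constant $m_0$ such that, for every monotone search with $m\ge m_0$, the law $\nu$ of the first break point satisfies*
$$\nu(y)\le10.8/m\qquad\text{whenever }\ \big|y-\tfrac{m+1}2\big|\le m/10.$$

**Proof** By reflection, we may assume $y\ge(m+1)/2$. Take $\mu=1$ and $k=\lceil m/5\rceil+1$.

A comparison at the node $\{1,\dots,s\}$, with break point $z$, contributes to the categories above $k$ only if $z\ge k$. Its total contribution is then $1-(z-1)/s\le\ln\big(s/(z-1)\big)$, and the next node has size $z-1$. These comparisons form an initial portion of the error-free run, so the logarithms telescope:
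$$\sum_{x>k}w_1(x)\le\ln\frac m{k-1}\le\ln5.$$
Monotonicity gives $(y+1-k)\,w_1(y+1)\le\ln5$. The first comparison alone gives $w_1(y+1)\ge\nu(y)(m-y)/m$. With $v=y/m$, we obtain
$$m\,\nu(y)\le\frac{\ln5}{(1-v)(v-1/5-1/m)}.$$
For $v\in[0.5,0.7]$, we have $(1-v)(v-1/5)\ge0.15$. Since $(\ln5)/0.15<10.73$, the claim holds for large $m$. ∎

**Proposition B.4** (Memoryless rules.) *If $(\nu_n)$ gives a monotone search for every $m$, then $\mathcal C\ge1.002\log_2m-C_0$, with $C_0$ absolute.*

**Proof** The law $\nu_n$ is that of the first break point on the scale with $n$ categories, so Proposition B.3 applies to it. Let $y\sim\nu_n$ and $v=(y-1)/n$. All $o(1)$ terms below refer to $n\to\infty$ and are uniform over the rules considered.

Uniformly in $0\le s\le1/21.6$, we have $\mathbb P(|v-1/2|\le s)\le21.6\,s+o(1)$. Hence
$$\mathbb E(v-1/2)^2\ge\int_0^{1/21.6}2s\,(1-21.6s)\,ds-o(1)\ge\frac1{1400}-o(1).$$
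Let $H_n$ be the expected entropy, in bits, of the proportions $\big(\frac{y-1}n,\frac1n,\frac{n-y}n\big)$. This entropy differs by $o(1)$ from the binary entropy of $v$. By Pinsker's inequality, the latter is at most $1-\frac2{\ln2}(v-1/2)^2$. Since $2/(1400\ln2)>0.00206$, there is an absolute $n_1$ such that
$$H_n\le1/1.002\qquad\text{for }n\ge n_1.$$

Now run the error-free search with a uniform target, and let $J_k$ be the successive retained parts. Given the past, the target is uniform in $J_k$. The conditional mean of $\log_2(|J_k|/|J_{k+1}|)$ is therefore $H_{|J_k|}$. These logarithms sum to $\log_2m$, and those with $|J_k|<n_1$ sum to at most $\log_2n_1$. Thus
$$\log_2m\le\mathcal C/1.002+\log_2n_1,$$
which is the claim. ∎

## References

[1] L. Alonso, P. Chassaing, F. Gillet, S. Janson, E. M. Reingold, and R. Schott. Quicksort with unreliable comparisons: a probabilistic analysis. arXiv:math/0312437, 2003.

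[2] C. Biernacki and J. Jacques. Model-based clustering of multivariate ordinal data relying on a stochastic binary search algorithm. *Statistics and Computing*, 26:929–943, 2016.

[3] M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problemy Peredachi Informatsii*, 10(3):51–61, 1974.

[4] L. Falissard, K. Bounebache, and G. Rey. Learning a binary search with a recurrent neural network. A novel approach to ordinal regression analysis. arXiv:2101.02609, 2021.

[5] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

[6] L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

[7] J. Jacques and C. Biernacki. Model-based co-clustering for ordinal data. *Computational Statistics and Data Analysis*, 123:101–115, 2018.

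[8] D. E. Knuth. *The Art of Computer Programming, Volume 3: Sorting and Searching*. Addison-Wesley, second edition, 1998.

[9] T. Michel, T. Rudkiewicz, and A. Ramlaoui. Clustering multivariate ordinal data. Preprint, 2024 (cited from memory).

[10] D. R. Musser. Introspective sorting and selection algorithms. *Software: Practice and Experience*, 27(8):983–993, 1997.

[11] A. Pelc. Searching games with errors—fifty years of coping with liars. *Theoretical Computer Science*, 270:71–109, 2002.

[12] M. Selosse, J. Jacques, and C. Biernacki. ordinalClust: an R package to analyze ordinal data. *The R Journal*, article RJ-2021-011, 2021.
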